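# Fair Bandits with Adaptive Exposure Floors: The Minimax Price of Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure contracts are often renewed after the parties have seen how the last period went. We study the blockwise fair bandits of Shihab, Mondal and Sharma (2026) when each block's group floors may depend on earlier pulls and rewards. With $K$ arms and $B$ sufficiently long blocks of total length $T$, the minimax regret is $\Theta(\sqrt{KT})$ if the floors are fixed in advance or the groups are disjoint. We show that this rate is unattainable once adaptivity and overlap are both present. Under arbitrary overlap the minimax regret is $\Theta(\sqrt{KT\min\{B,\log K\}})$. Thus, with up to $\log K$ blocks, forgetting all data at every block boundary is optimal up to a constant. If each arm lies in at most $t$ groups, $2\le t\le K$, the rate is $\Theta(\sqrt{KT\log(t\log K)})$ in a regime where the other parameters are polynomial in $K$ and arms far outnumber membership patterns and blocks. In particular, row and column floors cost $\Theta(\sqrt{KT\log\log K})$ there.

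## 1 Introduction

A platform that promises exposure to categories of providers usually sets each period's guarantees after observing the previous period's outcomes. The constraints then depend on the same noise as the learner's estimates.

Shihab, Mondal and Sharma (2026), henceforth SMS, model such guarantees as floors that must hold exactly inside every block. For per-arm floors, they remove the logarithm from the UCB regret bound by substituting the MOSS index. For learned group plans they prove an $\Omega(\sqrt{KT})$ lower bound. Their upper bounds have leading term $\sqrt{KT\log(KT)}$ and, under overlap, need a descent condition. They name adversarially adaptive floors as a next target. We determine how much of that logarithm can be removed when floors are adaptive.

Our lower bound rests on selection. In every block some good arms are unlucky and resemble bad ones. Overlapping floors can steer exposure away from the good arms that have stood out, and toward a larger pool in which an unlucky one is hidden. The learner must then search again. The number of times this can be repeated depends on how precisely floors can exclude arms, which is governed by the arm degree $t$.

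We obtain three results.

1. **Lower bound.** A tree of groups forces about $\log t$ repeated searches. A row/column grid, where $t=2$, forces about $\log\log K$ (Theorem 2).
2. **Arbitrary overlap.** Optimistic planning with a suitably widened MOSS index, or with restarts, matches the lower bound (Theorem 6).
3. **Bounded degree.** A policy that audits a few arms and forecasts where good arms may have been missed matches the finer bound (Theorem 8).

The scope is as follows. Regret is measured against the best plans for the floors actually announced. The worst-case floor rule may depend on the means, as may a worst-case sequence fixed in advance. The third result needs many arms per membership pattern, and its policy is not computationally efficient. We have not optimized constants.

## 2 Related Work

The model, the fractional benchmark, the slack assumption and the row/column system come from SMS, who extend the fixed quotas of Patil et al. (2021). The "price of plan adaptivity" in SMS concerns learning the plan when floors are fixed in advance. Hosseini, Abbasi-Yadkori and Vakili (2026) study exact sliding-window constraints, which are also fixed in advance.

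Changing action sets appear in sleeping bandits (Kleinberg, Niculescu-Mizil and Sharma 2010). Li, Wang and Zhou (2019) prove that logarithmic factors are necessary in linear contextual bandits, using oblivious sequences of general feature vectors. In our setting oblivious floors cost no logarithm, so a different mechanism is needed. Ours is closer in spirit to attacks on data reuse in adaptive data analysis (Hardt and Ullman 2014). We know of no earlier lower bound that separates adaptive from oblivious exposure floors.

The analysis borrows several tools. These are the MOSS index and its peeling argument (Audibert and Bubeck 2009; Lattimore and Szepesvári 2020, Chapter 9), optimistic linear programs (Agrawal and Devanur 2014), and the counting argument of Kővári, Sós and Turán (1954). Our forecasts are an instance of defensive forecasting (Levin 1976; Vovk, Takemura and Shafer 2005), with one-sided tests resembling multicalibration (Hébert-Johnson et al. 2018). Using a sample to control the constraints violated by a linear-programming solution goes back to Clarkson (1995).

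## 3 Problem Setup and the Credit Reduction

There are $K\ge2$ arms. Arm $i$ gives independent, identically distributed rewards in $[0,1]$ with mean $\mu_i$. A known system $\mathcal G$ of groups has *arm degree* at most $t$, meaning that no arm lies in more than $t$ groups. A *cell* is a maximal set of arms that belong to exactly the same groups. There are at most $J\le K$ cells. Cell $a$ has $K_a$ arms and best mean $v_a$.

Throughout, $\log x=\max\{1,\ln x\}$, and $c,C$ denote positive universal constants. Proofs are in Appendix B.

The horizon consists of $B$ blocks of length $H$, so $T=BH$. Before block $b$, a *floor rule* announces $f_b\in\mathbb Z_{\ge0}^{\mathcal G}$ as a possibly randomized function of past pulls and rewards. The rule is *oblivious* if it ignores them. A policy is *fair* if it always gives each group $g$ at least $f_{b,g}$ pulls in block $b$.

Write $y(g)=\sum_{i\in g}y_i$. Let $\mathrm{mc}(f)$ be the least total mass of a vector $y\ge0$ with $y(g)\ge f_g$ for all $g$. As in SMS, floors leave some slack: for a fixed $\sigma\in(0,1/2]$,
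$$\mathrm{mc}(f_b)\le(1-\sigma)H,\qquad \sigma H>2K.$$
If $A_\tau$ is the arm pulled in round $\tau$, the regret is
$$\mathrm{Reg}=\sum_{b=1}^B V_b^{\rm frac}-\sum_{\tau=1}^T\mu_{A_\tau},$$
where
$$V_b^{\rm frac}=\max\Bigl\{\langle\mu,y\rangle:\ y\ge0,\ \textstyle\sum_iy_i=H,\ y(g)\ge f_{b,g}\ \forall g\Bigr\}.$$
Under a fair policy, every block has nonnegative regret.

**Definition (Minimax regret).** For given $K,B,H,\sigma$, let
$$\mathfrak R(t,J)=\sup_{\mathcal G}\ \inf_{\text{fair policies}}\ \sup_{\text{reward laws, floor rules}}\mathbb E\,\mathrm{Reg},$$
where $\mathcal G$ has arm degree at most $t$ and at most $J$ cells.

### 3.1 The Credit Scheduler

Our policies for overlapping groups share one scheduler. Each cell posts an *index* $u_a\in[0,1]$ and a *request* for a number of consecutive pulls. Requests are for one pull unless stated otherwise.

In block $b$, put $H'=H-J$ and $\varphi_g=f_{b,g}/H'$. Let $\mathcal P_b$ be the set of distributions $x$ on cells with $x(g)\ge\varphi_g$ for all $g$. A virtual clock runs from $0$ to $H'$.

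1. Maintain $x\in\arg\max_{\mathcal P_b}\langle u,x\rangle$. Cell $a$ earns credit at rate $x_a$.
2. When its credit reaches its request, the cell makes those pulls, resets its credit, and updates its index and request.
3. At time $H'$, each cell rounds its leftover credit up and spends it on a *filler* arm of the cell. Any remaining rounds are played arbitrarily. These observations are discarded.

Let $x^*$ maximize $\langle v,\cdot\rangle$ over the current $\mathcal P_b$. Integrating over all virtual time, define the *deficit* and the *excess*:
$$\mathrm{Def}=\int\bigl(\langle v,x^*\rangle-\langle u,x\rangle\bigr),\qquad \mathrm{Exc}=\int\langle u,x\rangle-\sum_\tau\mu_{A_\tau}.$$

**Lemma 1 (Credit reduction).** The scheduler is fair, and on every path $\mathrm{Reg}\le\mathrm{Def}+\mathrm{Exc}+JB/\sigma$.

If an index stays constant while a request is being funded, the excess can be charged pull by pull. A requested pull costs the index minus the mean of the pulled arm. Leftover credit costs at most its amount times the positive part of the index minus the filler's mean.

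## 4 Lower Bounds under Adaptive Floors

**Theorem 2 (The price of adaptive floors).** If $t\ge2$ and $T\ge K^2$, then
$$\mathfrak R(t,J)\ \ge\ c\sqrt{KT\,\min\bigl\{B,\ \log J,\ \log(t\log\min\{J,B\})\bigr\}}.$$

Two systems give the bound. In both, $K'$ *candidate* arms are divided into cells of equal size $k$, with $k$ as large as possible subject to $K'\le K-1$. Hence $K'\ge K/4$. The remaining arms are *stars*, which have reward $1$ and lie in no group.

- **Tree.** Arrange $n$ cells in a line, where $n$ is a power of two. The groups are the dyadic intervals of cells, together with each such interval with one cell removed. The arm degree is at most $1+2+\dots+n<2n$.
- **Grid.** Arrange $n^2$ cells in a square. The groups are the rows and columns, so the arm degree is $2$.

**Proposition 3 (Two hard systems).** Let $D=2^{12}$, $T\ge K^2$ and $n\le K^{1/3}$. Consider either

1. the tree, with $\Gamma=\min\{B,\ln(n/D)\}$; or
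2. the grid, with $B\ge n^3$ and $\Gamma=\ln\bigl((\ln n)/(2D)\bigr)$.

If $\Gamma>0$, every fair policy has $\mathbb E\,\mathrm{Reg}\ge c\sqrt{KT\Gamma}$ for some Bernoulli instance and floor rule.

In the proof, each candidate is independently good, with mean $1/2+\varepsilon$, or bad, with mean $1/2$. The floor rule reveals the good arms that have been lucky. It does so at a rate that keeps the posterior odds of most other arms near a common, decreasing value $q$. It then poses searches among about $1/q$ unrevealed arms each. A potential argument shows that the learner needs about $K\Gamma/\varepsilon^2$ pulls to push many arms well below that common value. Until then it loses order $\varepsilon$ per round.

## 5 Matching Algorithms and the Optimal Rate

### 5.1 Disjoint Groups and Arbitrary Overlap

The hypothesis $t\ge2$ in Theorem 2 is necessary.

**Proposition 4 (Disjoint groups).** $\mathfrak R(1,J)=\Theta(\sqrt{KT})$.

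For overlapping groups we run a MOSS-type *cell learner* with parameters $\varepsilon\in(0,1]$ and $z\ge1$. Put $M=e^z/\varepsilon^2$. An arm with $s$ observations has index
$$U_i(0)=1,\qquad U_i(s)=\min\Bigl\{1,\ \widehat\mu_{i,s}+\sqrt{2\ln^+(M/s)/s}\Bigr\}.$$
At its $r$th step the learner posts the largest index $u^{(r)}$ in its cell and pulls an arm $I_r$ attaining it. We draw its rewards in advance on separate infinite tapes. The whole sequence $(u^{(r)},I_r)$ is then defined without reference to the floors.

**Lemma 5 (Cell learner).** With $\delta_a=\sup_r(v_a-\varepsilon-u^{(r)})_+$,
$$\mathbb E\,\delta_a\le4\varepsilon e^{-z},\qquad \mathbb E\sum_{r\ge1}(u^{(r)}-\mu_{I_r}-\varepsilon)_+\le CK_az/\varepsilon.$$

**Theorem 6 (Arbitrary overlap).** For every $t$,
$$\mathfrak R(t,J)\le C\sqrt{KT\min\{B,\log J\}}+CJB/\sigma.$$
Against oblivious rules, a fair policy achieves expected regret at most $C\sqrt{KT}+CJB/\sigma$.

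### 5.2 Bounded Arm Degree

Theorem 6 pays for a union bound over all cells. To avoid it, we use narrow indices and widen them only in cells where a missed good arm would matter. The following forecasts identify those cells.

**Lemma 7 (One-sided forecasts).** Let $\mathcal Y\subset\mathbb R$ be finite. Let $\Theta$ be a finite set of vectors indexed by cells, with positive weights $w_\theta$ summing to at most one. In each of at most $K$ rounds $j$, a cell $a(j)$ is named, a forecaster chooses a distribution $P_j$ on $\mathcal Y$, and an arbitrary $Y_j\in\mathcal Y$ is revealed. Put $\pi_j(x)=1/K+P_j([x,\infty))$. The forecaster can ensure, after every round, that:

1. $\sum_j1/\pi_j(Y_j)\le2K\ln(1+K)$;
2. $\sum_j\pi_j(\theta_{a(j)})\le1+\ln(2/w_\theta)$ for every $\theta$ such that $Y_j<\theta_{a(j)}$ in all rounds so far.

Set
$$L=\ln T,\quad z=\log(tL^8),\quad \varepsilon=\sqrt{Kz/T},\quad \rho(s)=\sqrt{2L/s},\quad \kappa=TtL^3/K.$$
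Let $(\omega,\lambda)$ be an optimal dual solution of the scheduler's current program, so that
$$\lambda\ge0,\qquad \omega-\sum_{g\supseteq a}\lambda_g\ge u_a,\qquad \omega-\sum_g\lambda_g\varphi_g=\langle u,x\rangle.$$
For $y\in(0,1]$ define the *truncated price*
$$\theta_a(y)=\varepsilon+\omega-\sum_{g\supseteq a:\ \varphi_g>y}\lambda_g\ \ge\ u_a+\varepsilon.\tag{1}$$
As in the dual ledger of SMS, a group gives no discount once its floor is met. At most $t/y$ groups have $\varphi_g>y$, and this is where the arm degree enters.

**Algorithm (Audited planning).** Run the credit scheduler. Each cell $a$ passes through four stages.

1. **Screening.** For $s=1,\dots,n_0=\lceil1/(L\varepsilon^2)\rceil$, pull each surviving arm once. Then discard arms whose empirical mean trails the leader's by more than $2\rho(s)$. The index starts at $1$. After sweep $s$ it is the leader's empirical mean plus $\rho(s)$, clipped at $1$.
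2. **Audits.** Keep that index and use a survivor as filler. Make $\lceil K_a/L^2\rceil$ requests of length $n_1=\lceil2L/\varepsilon^2\rceil$. Once audit $j$ is funded, issue the forecast $\pi_j$, draw a uniform survivor, and pull it $n_1$ times. Its *score* $Y_j$ is the mean of these rewards minus $\varepsilon$, rounded down to a multiple of $\varepsilon$. Let $\Pi_a$ be the sum of the functions $\pi_j$ over this cell's audits.
3. **Narrow index.** Start a fresh cell learner with parameters $(\varepsilon,z)$. The cell accumulates *suspicion* at rate $\int_0^1\Pi_a(\theta_a(y))\,dy$ per unit of virtual time.
4. **Wide index.** When suspicion reaches $\kappa K_a$, switch permanently to a fresh cell learner with parameters $(\varepsilon,L)$.

Whenever the cell's best score exceeds the index above, post that score instead. In stages 3 and 4, the cell then pulls the arm that earned the score. One forecaster serves all cells, and its test family $\Theta$ is specified in Appendix B.8.

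**Theorem 8 (Bounded degree).** If $JB\ln^2T\le K$, then
$$\mathfrak R(t,J)\le C\sqrt{KT\log(t\log T)}+CJB/\sigma.$$

Substituting into Theorems 2, 6 and 8 gives the rates announced in the abstract.

**Corollary 9 (Optimal rates).** Let $\sigma=1/2$, $t\ge2$ and $T\ge K^2$.

1. If $t\ge J$ and $JB\le\sqrt{KT}$, then
$$\mathfrak R(t,J)=\Theta\Bigl(\sqrt{KT\min\{B,\log J\}}\Bigr).$$
Unrestricted group systems are the case $J=K$ with $t$ unbounded.
2. Fix $\alpha\in(0,1/3]$. If $J,B\ge K^\alpha$, $JB\le K^{1-\alpha}$, $T\le K^{1/\alpha}$ and $t\le K$, then
$$\mathfrak R(t,J)=\Theta_\alpha\Bigl(\sqrt{KT\log(t\log K)}\Bigr).$$

## 6 Conclusion

The removal of the logarithm that SMS obtain for per-arm floors extends to disjoint groups and to oblivious floors. It fails for adaptive floors at every arm degree above one. Under unrestricted overlap, with a polynomial horizon and at least $\log K$ blocks, the full term $\sqrt{KT\log(KT)}$ is necessary.

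One range remains open. For small $t$ and $JB>K/\ln^2T$, only Theorems 2 and 6 apply, and they need not match. It would also be useful to attain Theorem 8 in polynomial time.

## References

- Agrawal, S., and Devanur, N. (2014). Bandits with concave rewards and convex knapsacks. *EC*.
- Audibert, J.-Y., and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*.
- Hardt, M., and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.
- Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.
- Hosseini, S. M. H., Abbasi-Yadkori, Y., and Vakili, S. (2026). Linear bandits under exact sliding-window constraints. arXiv:2610.08745.
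- Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. *Machine Learning*.
- Kővári, T., Sós, V., and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum*.
- Lattimore, T., and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Levin, L. (1976). Uniform tests of randomness. *Soviet Mathematics Doklady*.
- Li, Y., Wang, Y., and Zhou, Y. (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Patil, V., Ghalme, G., Nair, V., and Narahari, Y. (2021). Achieving fairness in the stochastic multi-armed bandit problem. *JMLR*.
- Shihab, I. F., Mondal, J. J., and Sharma, A. (2026). Discrepancy-rounded fair bandits with static and time-varying exposure floors. arXiv:2607.22935.
- Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

## Appendix A: Summary of Results

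The table omits the rounding term $JB/\sigma$. The last two rows hold under the conditions of Corollary 9.

| Floors | Groups | Minimax regret | Results |
|---|---|---|---|
| Oblivious | Arbitrary | $\sqrt{KT}$ | Theorem 6 |
| Adaptive | Disjoint | $\sqrt{KT}$ | Proposition 4 |
| Adaptive | Degree $2\le t\le K$ | $\sqrt{KT\log(t\log K)}$ | Theorems 2, 8 |
| Adaptive | Arbitrary | $\sqrt{KT\min\{B,\log K\}}$ | Theorems 2, 6 |

## Appendix B: Proofs

We use two classical facts. MOSS with $k$ arms and known horizon $s$ has expected regret at most $C\sqrt{ks}$ (Audibert and Bubeck 2009). For $T\ge K\ge2$, every policy has expected regret at least $c\sqrt{KT}$ on some Bernoulli bandit (Lattimore and Szepesvári 2020, Chapter 15; also proved in SMS). The second fact applies here with zero floors.

### B.1 Proof of Lemma 1

We check the budget and then bound the cost of reserving $J$ rounds.

Since $\mathrm{mc}(f_b)\le H'$, the set $\mathcal P_b$ is nonempty. Requests and fillers give cell $a$ exactly $\lceil\int_0^{H'}x_a\rceil$ pulls. These total at most $H'+J=H$ and meet every floor.

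Mix a plan attaining $V_b^{\rm frac}$ with a minimum fractional cover, giving the cover weight $J/(\sigma H)$. The mixture meets the floors, has mass at most $H'$, and has value at least $V_b^{\rm frac}-J/\sigma$. Padding it to mass $H'$ shows that $V_b^{\rm frac}\le H'\langle v,x^*\rangle+J/\sigma$. Sum over blocks. ∎

### B.2 Proof of Proposition 3

We construct a prior and a floor rule under which, in expectation, half of the blocks each cost order $\varepsilon H$.

**The instance.** Put
$$\eta=2^{-21},\quad \varepsilon^2=\eta K'\Gamma/T,\quad \gamma=\Gamma/B,\quad p=\frac1{Dk},\quad q_b=pe^{-\gamma(b-1)}.$$
Since $\Gamma\le n\le K^{1/3}$ and $T\ge K^2$, we have $\varepsilon\le1/(2n)\le1/4$. Each candidate is independently good ($Z_i=1$) with odds $p$, and otherwise bad ($Z_i=0$). Its rewards are Bernoulli with mean $1/2+\varepsilon Z_i$. We use $\mathrm{kl}(1/2,1/2+\varepsilon)\le4\varepsilon^2$.

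**Revealing lucky arms.** Let $\ell_i(b)$ be the log-likelihood ratio, good against bad, of arm $i$'s rewards in block $b$. Define its *depth* by
$$d_i(1)=0,\qquad d_i(b+1)=\max\{\xi,0\},\qquad\text{where }\xi=d_i(b)-\ell_i(b)-\gamma.$$
After block $b$, an unrevealed good arm remains unrevealed with probability $e^{\min\{\xi,0\}}$, independently across arms. Otherwise it is revealed permanently. Bad arms are never revealed.

Let $Q_b$ be the set of arms revealed before block $b$. Let $\mathcal F_b$ contain the policy's random seed and all earlier pulls, rewards and revelations. The floors $f_b$ will be a function of $Q_b$ and the depths. For each fixed $Z$, this is a legitimate randomized floor rule.

As a function of $Z$, the likelihood of the history is a product over arms. Hence the $Z_i$ are independent given $\mathcal F_b$. Moreover,
$$\text{every unrevealed candidate has posterior odds } q_be^{-d_i(b)}.\tag{2}$$
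Indeed, the rewards of block $b$ change these odds to $q_{b+1}e^{-\xi}$, and remaining unrevealed multiplies them by $e^{\min\{\xi,0\}}$.

**Few arms are deep.** Let $X_b$ be the set of unrevealed candidates with $d_i(b)>1$. Put $\psi(x)=x-1+e^{-x}\ge0$, and let $N_{b,i}$ count the pulls of $i$ in block $b$.

Condition on $\mathcal F_b$ and $Z_i=0$. Optional stopping gives $\mathbb E e^{\ell_i(b)}=1$ and $-\mathbb E\ell_i(b)\le4\varepsilon^2\mathbb EN_{b,i}$. Therefore
$$\mathbb E\,\psi\bigl(d_i(b)-\ell_i(b)\bigr)\le\psi(d_i(b))+4\varepsilon^2\,\mathbb EN_{b,i}.$$
The function $\psi$ vanishes at zero, increases on $[0,\infty)$, and has derivative above $1/2$ on $[1,\infty)$. Thus
$$\psi(d_i(b+1))\le\psi\bigl(d_i(b)-\ell_i(b)\bigr)-\tfrac\gamma2\mathbf 1\{d_i(b+1)>1\}.$$
Telescope over blocks, multiply by $\mathbb P(Z_i=0)$, and sum over arms. The expected number of pairs $(i,b)$ with $i\in X_b$ and $Z_i=0$ is at most $8\varepsilon^2T/\gamma$. By (2), each member of $X_b$ is bad with conditional probability at least $1/2$. Hence
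$$\sum_b\mathbb E|X_b|\le16\eta K'B.$$

Call block $b$ *regular* if $|Q_b|\le4pK'$ and $|X_b|\le K'/8$. Since $\mathbb E|Q_b|\le pK'$, Markov's inequality shows that the expected number of regular blocks is at least $B/2$. In other blocks we announce zero floors.

**Floors in a regular block.** Fix a regular history and drop the subscript $b$. Call a cell *marked* if it meets $Q$. At most a fraction $4/D$ of the candidate cells are marked.

We will choose a set $S$ of unrevealed candidates and an integer $1\le m\le K$. Every positive floor will equal $h=\lfloor H/(2m)\rfloor$. Note that $H/4\le mh\le H/2$. Let $N=\sum_{i\text{ candidate}}N_i$. We need three properties.

- **(a)** $\max\{|S|,\ K'\Gamma/(2B)\}\le m/q$.
- **(b)** For each $Z$, the floors can be met by giving $h$ pulls to each of $m$ candidates, of which at least $\nu(Z)$ are good, where $\mathbb E[\nu\mid\mathcal F_b]\ge m/128$.
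- **(c)** Every fair allocation satisfies $w:=N-\sum_{i\in S}\min\{N_i,h\}\le n(N-mh)$.

Property (b) gives $\mathrm{mc}(f)\le H/2$, so the floors are admissible.

*The tree.* We have $Dk\le1/q\le nk$. Choose the dyadic level whose intervals contain $s\in(1/(2q),1/q]$ arms. Call an arm *spoiled* if it lies in $X$ or in a marked cell. At most $K'/4$ arms are spoiled.

Select the intervals at this level in which at most half the arms are spoiled. Their number $m$ is at least $K'/(2s)$. For each selected interval $I$, put floor $h$ on $I$, and on $I\setminus a$ for each marked cell $a\subset I$. Let $S_I$ be the union of the unmarked cells of $I$, and let $S=\bigcup_IS_I$.

For (a), we have $m/q\ge ms\ge\max\{|S|,K'/2\}$ and $\Gamma\le B$.

For (b), choose one arm from each $S_I$, good if possible. Each $S_I$ has at least $s/2>1/(4q)$ arms with odds at least $q/e$. It therefore contains no good arm with probability at most $(1+1/(4e))^{-1}$. Hence $\mathbb E\nu\ge m/12$.

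For (c), let $e_I=N(I)-h\ge0$. The floor on $I\setminus a$ gives $N(a)\le e_I$ for each marked $a\subset I$. The contribution of $I$ to $w$ is thus at most
$$N(I)-\min\{N(S_I),h\}=\max\{N(I\setminus S_I),\,e_I\}\le ne_I.$$
Candidate pulls outside the selected intervals contribute equally to $w$ and to $N-mh$. This proves (c).

*The grid.* Put $m=\lfloor1/(qk)\rfloor$. Then $D\le m\le\frac12\ln n$ and $1/(2m)\le qk\le1/m$. Call a cell *clean* if it is unmarked and at most half its arms lie in $X$. At least half of the cells are clean.

By convexity, a uniformly random set of $m$ rows is entirely clean in at least
$$n\binom{\lfloor n/2\rfloor}{m}\Big/\binom nm\ \ge\ n3^{-m}\ \ge\ m$$
columns on average. So there is a clean $m\times m$ subgrid. Let $S$ be its set of arms, and put floor $h$ on each of its $m$ rows and $m$ columns.

For (a), we have $m/q\ge m^2k=|S|$. Also $m/q\ge k=K'/n^2\ge K'\Gamma/B$.

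For (b), let $\nu$ count the subgrid cells that contain a good arm while no other subgrid cell in their row or column does. These cells form a partial matching, which extends to a perfect matching of the subgrid. A clean cell contains a good arm with probability at least $qk/(2e+1)\ge1/(14m)$. Independently, the other cells in its subgrid row and column contain none with probability at least $(1+q)^{-2mk}\ge e^{-2}$. Thus $\mathbb E\nu\ge m/(14e^2)\ge m/128$.

For (c), each floor remains satisfied when the counts in $S$ are capped at $h$. An arm in $S$ lies in two floored groups, and any other arm lies in at most one. Summing the floors gives $2(N-w)+w\ge2mh$. Hence $w\le2(N-mh)$.

**Regret in a regular block.** By (b), placing the remaining mass on a star gives $V^{\rm frac}\ge H-mh/2+\varepsilon h\nu$. The policy's mean value is at most
$$H-N/2+\varepsilon w+\varepsilon\sum_{i\in S}Z_i\min\{N_i,h\}.$$
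By (c) and $\varepsilon\le1/(2n)$, the block's regret is therefore at least
$$\varepsilon\Bigl(h\nu-\sum_{i\in S}Z_i\min\{N_i,h\}\Bigr).\tag{3}$$

All remaining expectations in this step are conditional on $\mathcal F_b$. Fix $i\in S$, and let $\mathbb E_0,\mathbb E_1$ condition further on $Z_i=0,1$. The other coordinates of $Z$ have the same law in both cases. By the chain rule, the divergence between the two laws of the block is at most $4\varepsilon^2\mathbb E_0N_i$. Pinsker's inequality and $\mathbb E_0N_i\le2\mathbb EN_i$ give
$$\mathbb E_1\min\{N_i,h\}\le2\mathbb EN_i+2h\varepsilon\sqrt{\mathbb EN_i}.$$
Each arm of $S$ is good with probability at most $q\le2^{-12}$. By Cauchy–Schwarz and (a),
$$\mathbb E\sum_{i\in S}Z_i\min\{N_i,h\}\le2qH+2qh\varepsilon\sqrt{|S|H}\le mh\bigl(8q+2\sqrt{2\eta}\bigr)\le\frac{mh}{256}.$$
So (3) has conditional expectation at least $\varepsilon mh/256\ge2^{-10}\varepsilon H$.

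The other blocks have nonnegative regret. The regret averaged over the prior is therefore at least $2^{-11}\varepsilon T\ge c\sqrt{KT\Gamma}$, and some fixed $Z$ attains this bound. ∎

### B.3 Proof of Theorem 2

We choose the sizes of the two systems.

If $\min\{t,J\}$ exceeds a sufficiently large constant, use the tree with $n$ the largest power of two not exceeding $\min\{t,J\}^{1/3}$. Its degree is at most $t$, and it has $n+1\le J$ cells. Proposition 3 gives
$$\mathfrak R(t,J)^2\ge cKT\min\{B,\log J,\log t\}.$$
If $\min\{J,B\}$ exceeds a sufficiently large constant, use the grid with $n=\lfloor\min\{J,B\}^{1/3}\rfloor$. It has $n^2+1\le J$ cells and gives
$$\mathfrak R(t,J)^2\ge cKT\log\log\min\{J,B\}.$$
Below these constants, the classical bound gives the same inequalities with a smaller $c$. Adding the two inequalities proves the theorem. ∎

### B.4 Proof of Proposition 4

We combine the disjoint decomposition of SMS with doubling.

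For disjoint groups, the optimum serves each floor with a best member of the group and gives the surplus to a best arm overall. Serve the floor of each $g$ with a separate copy of MOSS on $g$, restarted in phases of lengths $1,2,4,\dots$. Use one more copy, on all arms, for the surplus. The total regret is the sum of the regrets of these copies.

Let $F_g=\sum_bf_{b,g}$. A phase of length $2^r$ starts only if $F_g\ge2^r$. Regret increments are nonnegative, so ending a phase early cannot increase its regret. Conditional on starting, the phase costs at most $C\sqrt{|g|2^r}$ in expectation. Thus group $g$ costs at most $C\,\mathbb E\sqrt{|g|F_g}$, and the surplus is treated in the same way.

The copies have at most $2K$ arms and exactly $T$ pulls in total. Cauchy–Schwarz gives the upper bound. Zero floors give the lower bound. ∎

### B.5 Proof of Lemma 5

This is the usual MOSS calculation with a free confidence parameter.

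Write $\beta(s)=\sqrt{2\ln^+(M/s)/s}$, and fix a best arm $i$ of the cell. Hoeffding's maximal inequality on each range $2^r\le s<2^{r+1}$ gives, for $x>0$,
$$\mathbb P\bigl(\exists s:\ U_i(s)\le v_a-x\bigr)\le\sum_{r\ge0}\frac{2^{r+1}}Me^{-2^rx^2}\le\frac4{Mx^2}.$$
Integrating over $x\ge\varepsilon$ proves the first claim.

Each pair $(i,s)$ is selected at most once. For any arm $i$,
$$\mathbb E\sum_{s\ge0}(U_i(s)-\mu_i-\varepsilon)_+\le1+\sum_{s\ge1}\int_{\varepsilon/2}^\infty e^{-2sx^2}dx+\sum_{s\ge1}(\beta(s)-\varepsilon/2)_+.$$
The middle term is at most $1/\varepsilon$. The last sum is supported on $s\le8z/\varepsilon^2$. Since
$$\beta(s)\le\sqrt{2z/s}+\sqrt{2\ln^+(1/(\varepsilon^2s))/s},$$
comparison with an integral bounds it by $Cz/\varepsilon$. Sum over arms. ∎

### B.6 Proof of Theorem 6

We apply Lemmas 1 and 5 with three tunings.

Run a cell learner in every cell, with $\varepsilon=\sqrt{Kz/T}$. If $\varepsilon>1$, the bound $\mathrm{Reg}\le T$ suffices. Otherwise,
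$$\mathbb E\,\mathrm{Exc}\le\varepsilon T+CKz/\varepsilon+JB.$$
Optimality of $x$ for $u$ gives
$$\mathrm{Def}\le\int\langle v-u,x^*\rangle\le\varepsilon T+\int\langle\delta,x^*\rangle.$$

For oblivious floors, $x^*$ is independent of $\delta$. Taking $z=1$ gives regret $C\sqrt{KT}+CJB/\sigma$.

For any floor rule, the last integral is at most $T\sum_a\delta_a$. Taking $z=\log J$ gives $C\sqrt{KT\log J}+CJB/\sigma$.

Finally, restart the oblivious policy in each block with horizon $H$. Conditional on the past and the announced floors, a block costs $C\sqrt{KH}+CJ/\sigma$. The total is $C\sqrt{KTB}+CJB/\sigma$. ∎

### B.7 Proof of Lemma 7

We choose each forecast so that no outcome raises a potential by more than $1/K$.

Define
$$\Phi=\sum_\theta w_\theta\prod_j\Bigl(e^{P_j([\theta_{a(j)},\infty))}\mathbf 1\{Y_j<\theta_{a(j)}\}\Bigr)+\frac1{K\ln(1+K)}\sum_j\frac1{\pi_j(Y_j)}.$$
Initially $\Phi\le1$. Let $G(P,y)$ be the next increment of $\Phi$, minus $1/K$, under forecast $P$ and outcome $y$. It is continuous in $P$.

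We have $e^r(1-r)\le1$ for $r\in[0,1]$. Also
$$\sum_y\frac{P(y)}{1/K+P([y,\infty))}\le\int_0^1\frac{dr}{1/K+r}=\ln(1+K).$$
Together these give $\sum_yP(y)G(P,y)\le0$ for every $P$.

By Brouwer's theorem, the map
$$P\mapsto\frac{P+G(P,\cdot)_+}{1+\sum_yG(P,y)_+}$$
has a fixed point $P$. If some $G(P,y)$ were positive, this $P$ would be proportional to $G(P,\cdot)_+$. That would force $\sum_yP(y)G(P,y)>0$, a contradiction.

Forecasting this fixed point therefore keeps $\Phi\le2$. All terms of $\Phi$ are nonnegative, and both claims follow. ∎

### B.8 Proof of Theorem 8

We show that few arms reach the wide index, and that a harmful error in a narrow index soon causes it to be widened.

We may assume $t\le J$, since otherwise Theorem 6 applies. We may also assume $\varepsilon\le1$.

**The tests.** Scores lie in $\mathcal Y=\varepsilon\mathbb Z\cap[-\varepsilon,1]$. Call a vector *$m$-sparse* if it has the form $\theta_a=\omega-\sum_{g\supseteq a}\lambda_g$ with at most $m$ nonzero $\lambda_g$. Identify vectors that agree on all comparisons $Y\ge\theta_a$, for $Y\in\mathcal Y$ and cells $a$.

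There are at most $tJ$ nonempty groups. By Sauer's bound, $R$ affine halfspaces in $\mathbb R^{m+1}$ produce at most $(R+1)^{m+1}$ membership patterns. So the number of classes containing an $m$-sparse vector is at most
$$(tJ+1)^m(J|\mathcal Y|+1)^{m+1}\le T^{C(m+1)}.$$
Let $\Theta$ contain one representative of each class. Give it weight $2^{-m-1}T^{-C(m+1)}$, where $m$ is the least sparsity in its class.

**Few arms reach stage 4.** Feasibility of $\mathcal P_b$ gives $\sum_g\varphi_g\le t$. Hence $\theta(y)$ is $\lfloor\min\{t/y,tJ\}\rfloor$-sparse. Every posted index is at least the scores of its cell, so by (1) each price $\theta_a(y)$ exceeds those scores.

By Lemma 7(2), total suspicion grows at rate at most
$$CL\int_0^1\bigl(1+\min\{t/y,tJ\}\bigr)\,dy\le CtL^2.$$
On every path, the cells that reach stage 4 therefore satisfy
$$\sum_aK_a\le CTtL^2/\kappa=CK/L.\tag{4}$$

**Concentration.** Let $\mathcal E$ be the event that all screening and audit averages based on $s$ samples lie within $\rho(s)$ of their means. There are at most $K$ audits. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le C/T^2$, so $\mathcal E^c$ contributes $O(1)$ to the expected regret.

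On $\mathcal E$, the following hold.

- Every best arm of a cell survives screening, and $u_a\ge v_a$ in stages 1 and 2.
- After sweep $s$, every survivor satisfies $u_a-\mu_i\le4\rho(s)$. In stage 2 this is at most $6L\varepsilon$.
- An audit of arm $i$ has score in $[\mu_i-3\varepsilon,\mu_i]$.

**The excess.** On $\mathcal E$, screening costs at most $K\bigl(1+\sum_{s<n_0}4\rho(s)\bigr)\le CK/\varepsilon$.

A completed audit, or leftover audit credit at the end of a block, costs at most $6L\varepsilon n_1\le18L^2/\varepsilon$. There are at most $K/L^2+J+JB\le3K/L^2$ of these. Other leftover credit costs at most $JB$. Index changes on entry to stage 4 cost at most $J$.

In stages 3 and 4, pulls made at a posted score have no positive excess. Lemma 5 covers the remaining pulls. For stage 4 we apply it conditionally on entry and use (4). Altogether,
$$\mathbb E[\mathrm{Exc}\,\mathbf 1_{\mathcal E}]\le\varepsilon T+CKz/\varepsilon+2JB.\tag{5}$$

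**Forecasts give weight to the true values.** Let $\mathcal A$ be the set of cells that finish stage 2 and in which a best arm survived screening. Write $\Pi_a^*=\Pi_a(v_a-3\varepsilon)$.

Consider an audit $j$ in a cell $a$ where a best arm survived. The forecast is fixed before the arm is drawn, and the audit is always completed. With conditional probability at least $1/(2K_a)$, it draws that best arm and scores at least $v_a-3\varepsilon$. Since $\pi_j$ is nonincreasing,
$$\mathbb E\Bigl[\frac1{\pi_j(Y_j)}\,\Big|\,\text{past}\Bigr]\ge\frac1{2K_a\,\pi_j(v_a-3\varepsilon)}.$$
A cell in $\mathcal A$ has at least $K_a/L^2$ audits. By Cauchy–Schwarz,
$$\sum_{j:\,a(j)=a}\frac1{\pi_j(v_a-3\varepsilon)}\ge\frac{K_a^2}{L^4\,\Pi_a^*}.$$
Combining these inequalities with Lemma 7(1) gives
$$\mathbb E\sum_{a\in\mathcal A}\frac{K_a}{\Pi_a^*}\le4KL^5.\tag{6}$$

**The deficit.** Since $x^*(g)\ge\varphi_g$, we have $\sum_{a\subseteq g}\min\{x_a^*,\varphi_g\}\ge\varphi_g$. Therefore
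$$\sum_a\int_0^{x_a^*}\theta_a(y)\,dy=\varepsilon+\omega-\sum_g\lambda_g\sum_{a\subseteq g}\min\{x_a^*,\varphi_g\}\le\varepsilon+\langle u,x\rangle.$$
It follows that, at every virtual time,
$$\langle v,x^*\rangle-\langle u,x\rangle\le4\varepsilon+\sum_a\int_0^1\bigl(v_a-3\varepsilon-\theta_a(y)\bigr)_+dy.\tag{7}$$

Let $\delta_a$ and $\delta_a'$ be the quantities in Lemma 5 for the learners of stages 3 and 4. On $\mathcal E$, the integrand in (7) vanishes in stages 1 and 2. In stage 4 it is at most $\delta_a'$. In stage 3 it is at most
$$\delta_a\,\mathbf 1\{\theta_a(y)<v_a-3\varepsilon\}\le\delta_a\,\frac{\Pi_a(\theta_a(y))}{\Pi_a^*}.$$
The numerator, integrated over $y$ and over the time spent in stage 3, is the cell's suspicion. It is therefore at most $\kappa K_a$. Hence, on $\mathcal E$,
$$\mathrm{Def}\le4\varepsilon T+T\sum_a\delta_a'+\kappa\sum_{a\in\mathcal A}\delta_a\frac{K_a}{\Pi_a^*}.$$

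The stage 3 tapes of cell $a$ are first read after its audits end. So $\delta_a$ is independent of $\mathbf 1\{a\in\mathcal A\}K_a/\Pi_a^*$. Lemma 5 and (6) now give
$$\mathbb E[\mathrm{Def}\,\mathbf 1_{\mathcal E}]\le4\varepsilon T+4\varepsilon J+16\,\varepsilon T\,tL^8e^{-z}\le C\varepsilon T.$$

Add (5) and apply Lemma 1. Since $\varepsilon T=Kz/\varepsilon=\sqrt{KTz}$ and $z\le C\log(t\log T)$, the theorem follows. ∎
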